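# A Short Proof of Exponential Optimality for Regular Finite Horizon Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Yan proved that, on a *regular* finite horizon restless bandit, an index policy derived from a linear program has an optimality gap that is exponentially small in the number of arms. Existing proofs of such bounds show that the whole population of arms stays close to its fluid trajectory. We give a short proof that skips this step. As long as the policy plays only Lagrangian-optimal actions, one price per decision epoch cancels the interaction between arms exactly, even inside an exponential moment. The theorem then follows from a backward recursion on a single arm and Markov's inequality. The same recursion yields constants that do not depend on the number of states, and it identifies the exact exponent of the gap.

## 1 Introduction

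A *restless bandit* consists of $N$ Markovian arms, of which a controller must keep exactly $\alpha N$ active at every step. This budget is the only link between the arms. Since Whittle [12], the usual way to design policies has been to impose it on average only. Over a finite horizon this gives a linear program (LP), whose value bounds the reward of every policy and whose multipliers define an index for each state.

The main theorem of Gast, Gaujal and Yan [6, Theorem 1] says that on *regular* models, activating the arms of highest index achieves the LP value up to $C_1e^{-C_2N}$. Their proof, like that of the later version [7], has four stages:

- (i) express the policy as a Lipschitz, locally affine map on the simplex;
- (ii) bound the transition noise by Hoeffding's inequality and a union bound over states;
- (iii) propagate these errors in time, to confine the empirical measure to a small ball;
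- (iv) use linearity inside this ball for a second induction, on expectations.

Stage (iv) can be replaced by a known Lagrangian argument, and we do so. Our purpose is to show that stages (i)–(iii) can be removed as well. The contributions are as follows.

1. We prove the theorem of [6], under the same hypothesis and for the same policy (Theorem 1). The complete proof is in Appendices A.2 and A.3. It uses no norm, no continuity property of the policy, no fluid limit and no outside concentration inequality. It rests on an exact identity for exponential moments and a first order Taylor expansion.
2. Bounding the Taylor remainder gives explicit constants that do not depend on the number of states (Theorem 2).
3. The argument loses nothing on the exponential scale: optimizing its free parameter gives the true exponent of the gap (Theorem 3).

Theorems 2 and 3 are by-products, and Theorem 1 does not depend on them. We do not revisit the square root bounds of [6] for non-regular models.

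### 1.1 Related work

Index policies with time dependent multipliers were studied by Hu and Frazier [11] and by Brown and Smith [1]. The closest argument to ours is that of Zhang and Frazier [13]. They obtain a gap of $O(1/N)$ per arm on non-degenerate models by combining the Lagrangian relaxation with concentration of the state counts around the LP solution. Charging the gap to the actions that are not Lagrangian-optimal is an idea from this line of work. Our Lemma 4 is a standard form of it, and we claim no novelty there. The difference lies in how we bound the probability of such an action.

Brown and Zhang [2] extend fast rates to problems with several resource constraints. Fu, Moran and Niño-Mora [5] prove exponential concentration of the trajectory for a general class of Lipschitz policies. The results of [2, 5, 7, 13] cover policies and models outside the scope of this paper.

Our recursion combines Chernoff's method [3] with the log-exponential Bellman operator of risk-sensitive control [10]. Its linearization is adjoint to the locally linear dynamics used in [6, 7] and, for the average reward, in [9]. What we have not found in earlier work is that the budget can be priced inside the exponential, so that the nonlinear recursion is exact. The lower bound in Theorem 3 uses Cramér's classical change of measure [4].

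## 2 Model description

We keep the setting of [6]. A *finite horizon restless bandit* (FHRB) has $N$ arms with states in $\{1,\dots,d\}$. At each epoch $t\in\{0,\dots,T-1\}$, exactly $\alpha N$ arms receive action $1$ and the others receive action $0$. An arm in state $s$ that receives action $a$ earns $R^a_s\in[-1,1]$ and moves to $s'$ with probability $P^a_{ss'}$. Given the history of states and actions, these moves are independent.

Let $M_s(t)$ be the fraction of arms in state $s$ at time $t$, and let $Y_{s,a}(t)$ be the fraction that are in state $s$ and receive action $a$. The initial vector $\mathbf M(0)=\mathbf m$ is fixed. We call $N$ *admissible* if $\alpha N$ and all the $Nm_s$ are integers, which is what the model needs to be defined. The value of a policy is
$$\mathbb E\Big[\sum_{t,s,a}R^a_s\,Y_{s,a}(t)\Big].$$

## 3 LP-based indexes

Under any policy, $\mathbf y=\mathbb E[\mathbf Y]$ is nonnegative and satisfies
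$$\sum_s y_{s,1}(t)=\alpha\qquad(0\le t<T),\tag{1}$$
$$\sum_a y_{s,a}(0)=m_s,\qquad \sum_a y_{s,a}(t+1)=\sum_{s',a}y_{s',a}(t)P^a_{s's}\qquad(0\le t<T-1).\tag{2}$$
Let $V_{\rm rel}(\mathbf m,T)$ be the maximum of $\sum_{t,s,a}R^a_sy_{s,a}(t)$ under these constraints. Fix a maximizer $\mathbf y^*$ and put $m^*_s(t)=\sum_ay^*_{s,a}(t)$. Fix also optimal multipliers $\gamma_t$ for (1), so that $\mathbf y^*$ maximizes
$$L(\mathbf y)=\sum_{t,s,a}(R^a_s+a\gamma_t)\,y_{s,a}(t)$$
among all $\mathbf y\ge0$ satisfying (2). The Q-values of this single-arm problem are given by $V_s(T)=0$ and
$$Q_{s,a}(t)=R^a_s+a\gamma_t+\sum_{s'}P^a_{ss'}V_{s'}(t+1),\qquad V_s(t)=\max_aQ_{s,a}(t).\tag{3}$$
The *LP-index* is $I_s(t)=Q_{s,1}(t)-Q_{s,0}(t)$.

We call a pair $(s,a)$ *good* at time $t$ if $Q_{s,a}(t)=V_s(t)$. A policy makes a *mistake* when it puts some arm in a pair that is not good. In other words, it leaves passive an arm of positive index, or it activates an arm of negative index.

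## 4 Exponential convergence rate on regular models

**Definition 1** (from [6]). An FHRB is *regular* if at each epoch $t$ exactly one state $\sigma_t$ has index zero, and both $y^*_{\sigma_t,0}(t)$ and $y^*_{\sigma_t,1}(t)$ are positive. The *LP-regular policy* activates at each epoch the $\alpha N$ arms of highest index, with a fixed order on states to settle ties. Its value is written $V^{(N)}_{\rm LP-reg}(\mathbf m,T)$.

We denote the gap by
$$G_N:=V_{\rm rel}(\mathbf m,T)-V^{(N)}_{\rm LP-reg}(\mathbf m,T).$$

**Theorem 1** ([6, Theorem 1]). *For every regular FHRB there are constants $C_1,C_2>0$, independent of $N$, such that for all admissible $N$,*
$$0\le G_N\le C_1e^{-C_2N}.$$

*Sketch of proof.* The details are in Appendix A.3. By a telescoping sum, the gap is at most a constant times the probability of a mistake. A mistake happens only if more than $\alpha N$ arms have a positive index, or more than $(1-\alpha)N$ have a negative one. We therefore bound the exponential moments of these two counts, up to the first mistake.

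For any function $w$ on states, independence of the moves gives
$$\mathbb E\Big[e^{N\sum_sM_s(t+1)w(s)}\,\Big|\,\text{history up to }t\Big]=e^{N\sum_{s,a}Y_{s,a}(t)g(s,a)},\qquad g(s,a)=\log\sum_{s'}P^a_{ss'}e^{w(s')}.$$
Because the budget is met exactly, subtracting $\lambda(a-\alpha)$ from $g$ does not change the right-hand side. Choose the price $\lambda$ that makes the two actions agree in state $\sigma_t$. In the absence of a mistake, every other state determines its action. The right-hand side is then again the exponential of a linear function of $\mathbf M(t)$, and we can iterate back to time $0$.

Starting from $\theta$ times the excess of one of the two counts, we reach a bound $e^{N\Lambda(\theta)}$, where $\Lambda$ does not depend on $N$. It satisfies $\Lambda(0)=0$, and $\Lambda'(0)$ is $-y^*_{\sigma_t,1}(t)$ or $-y^*_{\sigma_t,0}(t)$. So $\Lambda(\theta)<0$ for small $\theta>0$. □

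Each half of the regularity assumption has one role. Uniqueness of $\sigma_t$ makes a single price sufficient, and positivity of $\mathbf y^*$ at $\sigma_t$ makes the slope negative.

## 5 Explicit and optimal constants

### 5.1 Constants that do not depend on the number of states

The constants obtained in [6] depend on $d$. Ours involve only the horizon and the regularity margin $\delta:=\min_{t,a}y^*_{\sigma_t,a}(t)$.

**Theorem 2.** *Theorem 1 holds with $C_1=T\,2^{T+4}$ and $C_2=24\,\delta^2/4^T$.*

*Sketch of proof.* Each step of the recursion at most doubles the range of $w$, and this controls the Taylor remainder of $\Lambda$. See Appendix A.4. □

### 5.2 The exact exponent

The proof of Theorem 1 builds one function $\Lambda_{t,b}$ for each epoch $t$ and action $b$, through the recursion (7) below. Put
$$c_{t,b}=\begin{cases}\sup_{\theta\ge0}\big(-\Lambda_{t,b}(\theta)\big)&\text{if }\Lambda_{t,b}(\theta)>0\text{ for some }\theta>0,\\ +\infty&\text{otherwise,}\end{cases}\qquad c^*=\min_{t,b}c_{t,b}.$$

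**Theorem 3.** *Consider a regular FHRB. If $c^*=\infty$, then $G_N=0$ for every admissible $N$. Otherwise $G_N=e^{-c^*N+o(N)}$ as $N\to\infty$ through admissible values.*

*Sketch of proof.* The upper bound comes from optimizing $\theta$. For the lower bound, we tilt the transitions with the functions of the recursion, and raise $\theta$ until the tilted system typically makes a mistake. At that threshold, the tilt has relative entropy at most $c^*$ per arm. See Appendix A.5. □

As an illustration, take $d=2$, $T\ge2$, $\mathbf m=(0,1)$, $\mathbf R^1=(1,0)$ and $\mathbf R^0=(0,0)$. From either state, let action $a$ lead to state $1$ with probability $p_a\in(0,1)$, where $\alpha p_1+(1-\alpha)p_0<\alpha<1$. This model is regular with $\sigma_t=2$, and for $t\ge1$ the recursion gives
$$\Lambda_{t,1}(\theta)=\alpha\log(1-p_1+p_1e^\theta)+(1-\alpha)\log(1-p_0+p_0e^\theta)-\alpha\theta.$$
A direct computation gives $G_N=(T-1)\,\mathbb E[(X/N-\alpha)^+]$, where $X$ is the sum of independent $\mathrm{Bin}(\alpha N,p_1)$ and $\mathrm{Bin}((1-\alpha)N,p_0)$ variables. Theorem 3 thus recovers Cramér's exponent for the event $X>\alpha N$.

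## 6 Conclusion and future work

Until its first mistake, the LP-regular policy couples the arms only through a constraint that can be priced exactly. This observation proves exponential optimality and determines its rate. Two extensions seem worth studying. With several states of index zero, one price no longer suffices, and the tie-breaking rule has to enter the recursion. Over an infinite horizon, one would need to understand the long-run behavior of the recursion.

## A Proofs of the theorems

### A.1 Notation

The model is regular and the arms follow the LP-regular policy. We write $\langle\cdot,\cdot\rangle$ for the scalar product, over states or over state-action pairs. The history of states and actions up to and including epoch $u$ is $\mathcal F_u$. The first epoch with a mistake is $\tau$, with $\tau=T$ if there is none.

The *loss* of a pair is $\ell_{s,a}(t)=V_s(t)-Q_{s,a}(t)$. It equals $0$ on good pairs and $|I_s(t)|>0$ on the others.

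### A.2 Two elementary lemmas

#### A.2.1 The gap is the cost of the mistakes

**Lemma 4.** *Each $\mathbf y^*(t)$ is supported on good pairs, and $G_N=\mathbb E\big[\sum_t\langle\mathbf Y(t),\ell(t)\rangle\big]$.*

*Proof.* If $\mathbf y\ge0$ satisfies (2), then by (3) the terms in $V$ telescope:
$$\sum_t\langle\mathbf y(t),\ell(t)\rangle=\langle\mathbf m,V(0)\rangle-L(\mathbf y).$$
The left side is nonnegative, and it vanishes for a flow $\mathbf y$ that always uses good actions. Hence it vanishes at the maximizer $\mathbf y^*$ of $L$. This proves the first claim and shows that the right side equals $L(\mathbf y^*)-L(\mathbf y)$. For $\mathbf y=\mathbb E[\mathbf Y]$ the terms in $\gamma_t$ cancel by (1), so this difference is $G_N$. □

#### A.2.2 One price removes the action

For a function $g$ on pairs, define a function $\Pi_tg$ on states by
$$(\Pi_tg)(s)=g(s,a)-\lambda(a-\alpha),\qquad\lambda=g(\sigma_t,1)-g(\sigma_t,0),\tag{4}$$
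where $a$ is any action such that $(s,a)$ is good at time $t$. Only $\sigma_t$ has two such actions, and by the choice of $\lambda$ they give the same value. The map $\Pi_t$ is linear.

**Lemma 5.** *Let $\mathbf y$ be a probability vector on the pairs that are good at time $t$, with $\sum_sy_{s,1}=\alpha$, and let $x_s=y_{s,0}+y_{s,1}$. Then $\langle\mathbf y,g\rangle=\langle\mathbf x,\Pi_tg\rangle$ for every $g$.*

*Proof.* Average (4) with respect to $\mathbf y$. The term $a-\alpha$ has mean zero. □

### A.3 Proof of Theorem 1

**Step 1: reduction to $2T$ events.** Let
$$f_{t,1}(s)=\mathbf 1_{\{I_s(t)>0\}}-\alpha,\qquad f_{t,0}(s)=\mathbf 1_{\{I_s(t)<0\}}-(1-\alpha).$$
Arms of positive index are ranked first and arms of negative index last. So a mistake occurs at time $t$ if and only if $\langle\mathbf M(t),f_{t,b}\rangle>0$ for some $b\in\{0,1\}$. Put
$$B_{t,b}=\{\tau\ge t,\ \langle\mathbf M(t),f_{t,b}\rangle>0\},\qquad J=\sum_t\max_s|I_s(t)|.$$
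Lemma 4 gives
$$0\le G_N\le J\,\mathbb P(\tau<T)\le J\sum_{t,b}\mathbb P(B_{t,b}).\tag{5}$$
Since $\mathbf y^*(t)$ is supported on good pairs and satisfies (1), we also have
$$\langle\mathbf m^*(t),f_{t,b}\rangle=-y^*_{\sigma_t,b}(t)<0.\tag{6}$$

**Step 2: the recursion.** Fix $t$, $b$ and $\theta\ge0$. Set $w_t=\theta f_{t,b}$ and, for $u=t-1,\dots,0$,
$$g_u(s,a)=\log\sum_{s'}P^a_{ss'}e^{w_{u+1}(s')},\qquad w_u=\Pi_ug_u.\tag{7}$$
Define $\Lambda_{t,b}(\theta)=\langle\mathbf m,w_0\rangle$. None of these quantities depends on $N$.

On the event $\{\tau\ge u+1\}\in\mathcal F_u$, independence of the moves and then Lemma 5 give
$$\mathbb E\big[e^{N\langle\mathbf M(u+1),w_{u+1}\rangle}\,\big|\,\mathcal F_u\big]=e^{N\langle\mathbf Y(u),g_u\rangle}=e^{N\langle\mathbf M(u),w_u\rangle}.$$
Therefore $\mathbb E\big[\mathbf 1_{\{\tau\ge u\}}e^{N\langle\mathbf M(u),w_u\rangle}\big]$ is nonincreasing in $u$. Comparing $u=t$ with $u=0$, we get
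$$\mathbb P(B_{t,b})\le\mathbb E\big[\mathbf 1_{\{\tau\ge t\}}e^{\theta N\langle\mathbf M(t),f_{t,b}\rangle}\big]\le e^{N\Lambda_{t,b}(\theta)}.\tag{8}$$

**Step 3: the slope at zero.** Each $w_u$ is a smooth function of $\theta$ that vanishes at $\theta=0$. Hence $g_u(s,a)=\sum_{s'}P^a_{ss'}w_{u+1}(s')+O(\theta^2)$ as $\theta\to0$. Lemma 5 applied to $\mathbf y^*(u)$, followed by (2), gives
$$\langle\mathbf m^*(u),w_u\rangle=\langle\mathbf y^*(u),g_u\rangle=\langle\mathbf m^*(u+1),w_{u+1}\rangle+O(\theta^2).\tag{9}$$
Chaining these equalities and using (6), we obtain
$$\Lambda_{t,b}(\theta)=-\theta\,y^*_{\sigma_t,b}(t)+O(\theta^2).$$
Fix $\theta>0$ small enough that $C_2:=-\max_{t,b}\Lambda_{t,b}(\theta)$ is positive. Then (5) and (8) give $0\le G_N\le2TJe^{-C_2N}$. □

### A.4 Proof of Theorem 2

Write $\operatorname{osc}h=\max h-\min h$. The values of $g_u$ lie between $\min w_{u+1}$ and $\max w_{u+1}$, and the price in (4) satisfies $|\lambda|\le\operatorname{osc}g_u$. Thus $\operatorname{osc}w_u\le2\operatorname{osc}w_{u+1}$, and so $\operatorname{osc}w_u\le2^{t-u}\theta$.

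Hoeffding's lemma [8] states that $\log\mathbb E[e^X]\le\mathbb E[X]+r^2/8$ whenever $X$ takes values in an interval of length $r$. The error term in (9) is therefore at most $(\operatorname{osc}w_{u+1})^2/8$. Since $t\le T-1$,
$$\Lambda_{t,b}(\theta)\le-\theta\delta+\frac{\theta^2}8\sum_{k=0}^{t-1}4^k\le-\theta\delta+\frac{4^T\theta^2}{96}.$$
At $\theta=48\delta/4^T$ the right side equals $-24\delta^2/4^T$.

It remains to bound $J$. Let $q_t$ be the oscillation of $Q_{s,a}(t)$ over all pairs, with $q_T=0$. The function $h(s,a)=R^a_s+\sum_{s'}P^a_{ss'}V_{s'}(t+1)$ has oscillation at most $2+q_{t+1}$. The equation $I_{\sigma_t}(t)=0$ gives $|\gamma_t|\le\operatorname{osc}h$. Hence $q_t\le2(2+q_{t+1})$, and by induction $q_t\le4(2^{T-t}-1)$. It follows that $J\le\sum_tq_t\le2^{T+3}$ and $2TJ\le T\,2^{T+4}$. □

### A.5 Proof of Theorem 3

**Upper bound.** On $B_{t,b}$, the number $N\langle\mathbf M(t),f_{t,b}\rangle$ is a positive integer. If $\Lambda_{t,b}\le0$ on $(0,\infty)$, the second inequality of (8) gives $\mathbb P(B_{t,b})\le e^{-\theta}$ for all $\theta>0$, so $\mathbb P(B_{t,b})=0$. For the other pairs $(t,b)$ we optimize (8) over $\theta$. In both cases $\mathbb P(B_{t,b})\le e^{-Nc_{t,b}}$, and (5) yields $G_N\le2TJe^{-c^*N}$. This also settles the case $c^*=\infty$.

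**The tilted system.** Suppose that $c^*=c_{t,b}<\infty$, and write $\Lambda=\Lambda_{t,b}$. For $\theta\ge0$ and $u<t$, define
$$\widetilde P^a_{ss'}(u)=P^a_{ss'}\,e^{w_{u+1}(s')-g_u(s,a)}.$$
By (7) these matrices are stochastic and continuous in $\theta$. They equal $\mathbf P^a$ at $\theta=0$.

The policy sets $\mathbf Y(u)=\pi_u(\mathbf M(u))$, where $\pi_u(\mathbf x)$ activates in state $s$ the mass
$$\min\Big\{x_s,\ \Big(\alpha-\sum_{s'\text{ ranked before }s}x_{s'}\Big)^+\Big\}.$$
The map $\pi_u$ is continuous. Define a deterministic path, continuous in $\theta$, by
$$\mathbf m^\theta(0)=\mathbf m,\qquad\mathbf y^\theta(u)=\pi_u(\mathbf m^\theta(u)),\qquad m^\theta_{s'}(u+1)=\sum_{s,a}y^\theta_{s,a}(u)\widetilde P^a_{ss'}(u),$$
and let
$$K(\theta)=\sum_{u<t}\Big(\langle\mathbf m^\theta(u+1),w_{u+1}\rangle-\langle\mathbf y^\theta(u),g_u\rangle\Big).$$
The term of index $u$ is the $\mathbf y^\theta(u)$-average of the relative entropies of $\widetilde P^a_{s\cdot}(u)$ with respect to $P^a_{s\cdot}$. So $K$ is nonnegative, and it is continuous.

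**Choice of the tilt.** Call $\theta$ *faulty* if, for some $u\le t$, the vector $\mathbf y^\theta(u)$ gives positive mass to a pair that is not good. The faulty set is open in $[0,\infty)$. It does not contain $0$: Lemma 4 and (6) imply $\pi_u(\mathbf m^*(u))=\mathbf y^*(u)$, so the path at $\theta=0$ is $\mathbf y^*$.

If $\theta$ is not faulty, then $\langle\mathbf m^\theta(t),f_{t,b}\rangle=-y^\theta_{\sigma_t,b}(t)\le0$, and Lemma 5 makes the sum defining $K$ telescope:
$$0\le K(\theta)=\theta\langle\mathbf m^\theta(t),f_{t,b}\rangle-\Lambda(\theta)\le-\Lambda(\theta)\le c^*.\tag{10}$$
Since $c_{t,b}<\infty$, the function $\Lambda$ is positive somewhere, and by (10) such a point is faulty. The infimum $\theta_0$ of the faulty set is not faulty, because this set is open and excludes $0$. Thus $K(\theta_0)\le c^*$. Given $\eta>0$, continuity provides a faulty $\theta$ with $K(\theta)<c^*+\eta$. We fix this $\theta$.

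**Change of measure.** Let $\widetilde{\mathbb P}$ be the law, up to epoch $t$, of the $N$ arms under the same policy and the tilted transitions. Its likelihood ratio with respect to $\mathbb P$ is $e^{NK_N}$, where
$$K_N=\sum_{u<t}\Big(\langle\mathbf M(u+1),w_{u+1}\rangle-\langle\mathbf Y(u),g_u\rangle\Big).$$
Under $\widetilde{\mathbb P}$ and given $\mathcal F_u$, the variable $M_{s'}(u+1)$ has mean $\sum_{s,a}Y_{s,a}(u)\widetilde P^a_{ss'}(u)$ and variance at most $1/N$. By Chebyshev's inequality, continuity of $\pi_u$ and induction on $u$, we get $\mathbf Y(u)\to\mathbf y^\theta(u)$ in $\widetilde{\mathbb P}$-probability for all $u\le t$. In particular $K_N\to K(\theta)$ in $\widetilde{\mathbb P}$-probability.

As $\theta$ is faulty, the event $E=\{\tau\le t,\ K_N\le c^*+\eta\}$ satisfies $\widetilde{\mathbb P}(E)\to1$. Therefore
$$\mathbb P(\tau<T)\ge\widetilde{\mathbb E}\big[\mathbf 1_Ee^{-NK_N}\big]\ge(1-o(1))\,e^{-N(c^*+\eta)}.$$
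Finally, let $\kappa$ be the smallest nonzero value of $|I_s(u)|$. Lemma 4 gives $G_N\ge(\kappa/N)\,\mathbb P(\tau<T)$. Since $\eta$ is arbitrary, $\liminf_N\frac1N\log G_N\ge-c^*$, which matches the upper bound. □
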